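# A Sharp Width Threshold for Minimax-Optimal Regression with ℓ₂-Regularized Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a deep ReLU network must be for $\ell_2$-regularized gradient descent (GD) to learn from noisy data at the minimax rate. For targets in the reproducing kernel Hilbert space (RKHS) of the neural tangent kernel (NTK) on $\mathcal S^{d-1}$, Suh et al. [2022] state the rate $n^{-d/(2d-1)}$ at width $n^{24}$. For every fixed $d\ge3$ and depth $L\ge2$, we prove this rate, without early stopping, at width $\widetilde{\mathcal O}(n^{2d/(2d-1)})$ for a centered network with unit output variance. With a larger output variance, width $\widetilde{\mathcal O}(n^{(d-1)/(2d-1)})$ suffices, which is less than $\sqrt n$. We complement this with a lower bound: at the same penalty, GD misses the minimax rate when the width is $o(n^{(d-1)/(2d-1)})$. Both results extend to Sobolev targets outside the RKHS.

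## 1 Introduction

The NTK [Jacot et al., 2018] links the training of wide networks to kernel regression, and so gives risk bounds for estimators that can actually be computed. Hu et al. [2021] used this link to obtain the minimax rate $n^{-d/(2d-1)}$ for shallow ReLU networks trained by $\ell_2$-regularized GD. Suh et al. [2022, Theorem 3.11] treated $L\ge2$ hidden layers, under the width condition $m/\log^3m\gtrsim L^{20}n^{24}$.

Recently, Zhou et al. [2026a] proved minimax rates for early-stopped GD and stochastic GD on deep ReLU networks. Their linearization step (Proposition 1) already requires $m\gtrsim(\eta T)^7$, where $\eta T$ is the training time. At the optimal time $n^{d/(2d-1)}$ this is $n^{7d/(2d-1)}$. Yet the statistical problem has only $n^{(d-1)/(2d-1)}$ effective degrees of freedom. This gap leads to our question:

*What is the smallest width at which $\ell_2$-regularized GD on a deep ReLU network is minimax optimal?*

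### 1.1 Contributions

Let $\omega/m$ be the variance of the output weights. Call a network *centered* if its output at initialization is subtracted. For targets in the RKHS we prove the following.

- All late iterates of GD attain the minimax rate, with no logarithmic loss, once $m\gtrsim n^{\frac{d-1}{2d-1}}$ and $\omega m\gtrsim n^{\frac{2d}{2d-1}}$ up to logarithms (Theorem 3.4).
- The first of these conditions is necessary, up to logarithms (Theorem 3.5).
- Both statements extend to Sobolev smoothness $s\in(1/2,d/2]$. The upper bound allows any bounded input density and needs no assumption on the smallest eigenvalue of the NTK matrix.

| Result | Network | Width, up to logarithms |
|---|---|---|
| Suh et al. [2022] | uncentered, small $\omega$ | $n^{24}$ |
| Zhou et al. [2026a] | zero initial output, unit scale | at least $n^{7d/(2d-1)}$ |
| Theorem 3.4 | uncentered, $\omega=n^{-d/(2d-1)}$ | $n^{3d/(2d-1)}\le n^{9/5}$ |
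| Theorem 3.4 | centered, $\omega=1$ | $n^{2d/(2d-1)}\le n^{6/5}$ |
| Theorems 3.4 and 3.5 | centered, $\omega\ge n$ | $n^{(d-1)/(2d-1)}$, sharp |

### 1.2 Technical comparisons with Suh et al. [2022]

First, Suh et al. compare the finite-width kernel with its limit entry by entry. At our smallest width, the entrywise error $m^{-1/2}$ is far larger than the penalty, so this comparison is unavailable. We prove a one-sided operator inequality instead. We condition on the first $L-1$ layers, split the kernel of the last layer into localized pieces, and invert each piece on one frequency band. We then show that each last-layer neuron has leverage comparable to the effective dimension, because few inputs lie near its decision boundary.

Second, their perturbation bounds follow Allen-Zhu et al. [2019]: moving the weights by $\tau$ changes the normalized gradient at a given input by $\tau^{1/3}$. We show that one perturbation cannot be this harmful at many inputs at once. The resulting error in the noise term of the gradient is of order $\tau$.

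### 1.3 Additional related works

For shallow networks with early stopping, Nguyen & Mücke [2023] reach the rate at width $n^{d/(2d-1)}$ when the activation is smooth and the eigenvalues decay as here. Yang & Li [2024] reach it for ReLU at a large polynomial width. Zhou et al. [2026b] treat smooth deep networks.

Several ideas that we use are known. Centering and output scaling come from Chizat et al. [2019], and the penalty on the distance to initialization from Hu et al. [2020]. Leverage scores for random features are due to Bach [2017] and Rudi & Rosasco [2017]. Sparse-submatrix bounds for sign changes appear in Allen-Zhu et al. [2019], and layerwise angle estimates related to Lemma B.1 in Buchanan et al. [2021]. Lemma B.3 adapts to finite width the local nondeterminism method of Berman [1973]. Level sets of infinitely wide networks are studied by Di Lillo et al. [2025].

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\Lambda=\log n$. Constants $c,C>0$ may depend on the fixed parameters $d,L,s,B,\eta$ below, and $n$ is large. The relation $X\lessapprox Y$ means $X\le\Lambda^CY$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

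## 2 Problem formulation

### 2.1 Non-parametric regression

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $y_i=f^\star(x_i)+\varepsilon_i$, where $x_i$ has law $\rho$ on $\mathcal S^{d-1}$. Let $\nu$ be the uniform law and $\rho_n$ the empirical law of the inputs. The corresponding $L_2$ norms are $\|\cdot\|_\rho$, $\|\cdot\|_\nu$ and $\|\cdot\|_n$. The prediction risk of $f$ is $\|f-f^\star\|_\rho^2$.

### 2.2 Deep neural network with ReLU activation

With $\sigma(t)=\max(t,0)$, $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$, let
$$f_W(x)=\sqrt m\,v^\top\sigma(W_L\cdots\sigma(W_1x)\cdots).$$

***Random initialization.*** The entries of $W^{(0)}$ are $\mathcal N(0,2/m)$ and those of $v$ are $\mathcal N(0,\omega/m)$. They are independent of each other and of the data. The vector $v$ is not trained. We use the coordinates and the centered output
$$\theta=\sqrt{\omega m}\,(W-W^{(0)}),\qquad F_\theta=f_W-f_{W^{(0)}}.$$

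***$\ell_2$-regularized GD update rule.*** Starting from $\theta_0=0$, and with the convention $\sigma'(0)=1$,
$$\theta_{k+1}=\theta_k-\eta\Big[\frac1n\sum_{i=1}^n(F_{\theta_k}(x_i)-y_i)\nabla_\theta F_{\theta_k}(x_i)+\lambda\theta_k\Big].\tag{1}$$
The *uncentered* version uses $f_W$ in place of $F_\theta$, both in (1) and for prediction. It is exactly update (6) of Suh et al. [2022], with $\eta_1=\eta/(n\omega m)$ and $\eta_2\mu=\eta\lambda$.

## 3 Main theory

Let $\phi(x)=\nabla_\theta F_0(x)$ be the finite-width tangent feature, and let $(J\theta)(x)=\langle\phi(x),\theta\rangle$. Define
$$J_n^*u=\frac1n\sum_iu_i\phi(x_i),\qquad A=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top+\lambda I,\qquad\widehat\theta=A^{-1}J_n^*y,$$
and $|\theta|_A^2=\langle\theta,A\theta\rangle=\|J\theta\|_n^2+\lambda|\theta|^2$. Thus $J\widehat\theta$ is the ridge estimator for the finite-width kernel.

### 3.1 Assumptions

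Fix $d\ge3$, $L\ge2$, $s\in(1/2,d/2]$ and an arbitrary $B\ge1$. Let $P_k$ project onto the spherical harmonics of degree $k$, and put $\|f\|_{H^s}^2=\sum_k(1+k)^{2s}\|P_kf\|_\nu^2$. We assume throughout:

**(A1)** $\rho\le B\nu$ and $\|f^\star\|_{H^s}\le B$.

**(A2)** $\mathbb E[e^{t\varepsilon_i}\mid x_i]\le e^{Bt^2}$ for all real $t$.

**(A3)** $\Lambda^8\le m\le n^B$.

### 3.2 Minimax rate and choice of parameters

For uniform inputs and Gaussian noise, the minimax rate over an $H^s$ ball is $n^{-2s/(2s+d-1)}$; see, e.g., Fischer & Steinwart [2020]. The RKHS of the deep ReLU NTK is $H^{d/2}$ [Bietti & Bach, 2021; Chen & Xu, 2021]. Hence $s=d/2$ is the setting of Suh et al. We take
$$K=n^{\frac1{2s+d-1}},\qquad\lambda=K^{-d},\qquad k_0=\lceil4\Lambda/(\eta\lambda)\rceil,\tag{2}$$
and a fixed step size $0<\eta\le\eta_0(d,L)$. The minimax rate is $K^{-2s}$ and the effective dimension is $K^{d-1}$. Multiplying $\lambda$ by a fixed constant affects only constants. Below, $C_0$ is a sufficiently large constant.

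**Remark.** The kernel of $f_W$ is proportional to $\omega$, so the penalty must be scaled with $\omega$. As printed, the choices (12) of Suh et al. correspond to $\lambda\asymp n^{-d/(2d-1)}/\omega$, which diverges for their $\omega$. Our choice (2) removes the factor $1/\omega$. No result of that paper is used in our proofs.

### 3.3 Analysis of the network near initialization

All proofs are in the Appendix.

**Theorem 3.1 (Approximation).** *Suppose $m\ge K^{d-1}\Lambda^{C_0}$. With probability $1-o(1)$, for all $f\in H^s$,*
$$\min_\theta\big\{\|J\theta-f\|_\nu^2+\lambda|\theta|^2\big\}\le CK^{-2s}\|f\|_{H^s}^2.$$

**Theorem 3.2 (Linearization).** *Let $\tau=R/\sqrt{\omega m}\in(0,1]$ and $\zeta=\Lambda^C(\tau+n^{-1}+m^{-(d-1)})$. With probability $1-o(1)$, for all $|\theta|\le R$, $|U|\le1$ and $\mu\in\{\rho,\rho_n\}$,*
$$\int\langle\nabla F_\theta-\phi,U\rangle^2d\mu\le\zeta,\qquad\Big|\frac1n\sum_i\varepsilon_i(\nabla F_\theta-\phi)(x_i)\Big|\le\zeta.\tag{3}$$
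*If $\tau\le(mn)^{-3/2}$, the term $m^{-(d-1)}$ can be omitted from $\zeta$.*

### 3.4 Analysis of the $\ell_2$-regularized DNN

The next three theorems assume
$$\omega m\ge K^{3d-2s}\Lambda^{C_0},\qquad\text{and either }m\ge K^{7/4}\text{ or }\omega\ge n^6.\tag{4}$$

**Theorem 3.3 (Optimization).** *Assume (4), fix $R_0\ge1$, and let $R=R_0K^{d/2-s}$. Outside an event of probability $o(1)$, the bounds $|\widehat\theta|\le R$ and $\|J\widehat\theta-f^\star\|_n\le\sqrt\lambda R$ imply*
$$\sup_{k\ge k_0}\|F_{\theta_k}-J\widehat\theta\|_\rho=o(K^{-s}).$$

Our main result follows by analyzing the ridge estimator.

**Theorem 3.4 (Generalization).** *Suppose*
$$m\ge K^{d-1}\Lambda^{C_0}\qquad\text{and}\qquad\omega m\ge K^{3d-2s}\Lambda^{C_0}.$$
*For every $\delta>0$ there is $C_\delta$ such that, for large $n$, with probability at least $1-\delta$ over the initialization and the data,*
$$\sup_{k\ge k_0}\|F_{\theta_k}-f^\star\|_\rho^2\le C_\delta\,n^{-\frac{2s}{2s+d-1}}.$$
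*If $\omega\le K^{-2s}$, the same bound holds for the uncentered version.*

For $s=d/2$ this gives the three widths in the table. At the smallest of them, the network has $\widetilde{\mathcal O}(n^{(2d-2)/(2d-1)})=o(n)$ parameters, so it is not overparametrized at all.

**Theorem 3.5 (Width lower bound).** *Let $\rho=\nu$ and assume (4). For every $M_0>0$ there is $c_0>0$ with the following property. If $n$ is large and $m\le c_0K^{d-1}$, then some $f^\star$ with $\|f^\star\|_{H^s}\le1$ satisfies*
$$\mathbb P\Big(\inf_{k\ge k_0}\|F_{\theta_k}-f^\star\|_\rho^2\ge M_0\,n^{-\frac{2s}{2s+d-1}}\Big)\ge\frac34.$$

The target here does not depend on the initialization. The theorem also goes beyond parameter counting: a deep network has order $m^2$ parameters, so counting suggests only $m\gtrsim K^{(d-1)/2}$.

## 4 Conclusion

With the standard penalty (2) and a large enough output variance, regularized GD on a deep ReLU network becomes minimax optimal when the width reaches the effective dimension, up to logarithms. At unit output variance, width $\widetilde{\mathcal O}(n^{1+1/(2d-1)})$ suffices for RKHS targets. We do not claim that this second exponent is optimal, and our lower bound does not cover penalties of smaller order. We treat the depth as fixed, whereas Suh et al. [2022] and Zhou et al. [2026a] give polynomial dependence on it. The case $d=2$ is not covered.

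## A Preliminary notations

From now on, $W_\ell$ denotes the initial weights. Its rows are $\sqrt{2/m}\,g_{\ell j}^\top$, with standard Gaussian $g_{\ell j}$. Put $a=\sqrt{m/\omega}\,v\sim\mathcal N(0,I)$ and
$$z_0(x)=x,\qquad h_\ell=W_\ell z_{\ell-1},\qquad z_\ell=\sigma(h_\ell),\qquad D_\ell=\operatorname{diag}\mathbb 1(h_\ell\ge0).$$

***Gradients.*** For $r<\ell$ let $M_{\ell r}=W_\ell D_{\ell-1}\cdots D_{r+1}W_{r+1}$. Set $\beta_L=a$ and $\beta_r=M_{Lr}^\top D_La$ for $r<L$. The $\ell$th block of $\phi$ is
$$\phi_\ell=b_\ell z_{\ell-1}^\top,\qquad b_\ell=m^{-1/2}D_\ell\beta_\ell.$$

***Activation patterns.*** Where $D_1,\dots,D_{\ell-1}$ are constant, $h_\ell$ is linear in $x\in\mathbb R^d$. By Sauer's lemma, $(D_1,\dots,D_L)(x)$ therefore takes at most $(m+1)^{dL}$ values.

***Angles.*** Let $q_\ell(x,y)=1-\cos\angle(z_\ell(x),z_\ell(y))$. It lies in $[0,1]$ for $\ell\ge1$. For unit vectors with $u\cdot u'=1-q$, define $\psi(q)=1-2\mathbb E\,\sigma(g\cdot u)\sigma(g\cdot u')$. Then $\psi(0)=0$, $\psi(2)=1$ and $\psi'(q)=1-\arccos(1-q)/\pi$ [Cho & Saul, 2009]. By concavity, $q/2\le\psi(q)\le q$. The infinite-width values $\bar q_0=q_0$ and $\bar q_\ell=\psi(\bar q_{\ell-1})$ thus satisfy
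$$c|x-y|^2\le\bar q_\ell\le|x-y|^2/2,\qquad|\nabla_x\bar q_\ell|\le|x-y|.\tag{5}$$

## B Useful lemmas

We use four standard inequalities.

**(T1)** [Vershynin, 2018, §4.4] Let $Q$ be a random $p\times p'$ matrix. If $u^\top Qu'$ is centered Gaussian with variance at most $V$ for all unit $u,u'$, then $\mathbb P(\|Q\|>t)\le2\cdot9^{p+p'}e^{-t^2/(8V)}$.

**(T2)** [Anthony & Shawe-Taylor, 1993] Consider a class of sets of VC dimension $V$, each of probability at least $\delta$. With probability at least $1-4(2m+1)^Ve^{-m\delta/16}$, every set contains at least $m\delta/2$ of $m$ i.i.d. samples.

**(T3)** [Tropp, 2015, Theorem 5.1.1] Let $Y_1,\dots,Y_n$ be i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $Z$. Their average is $\succeq I/2$ with probability at least $1-pe^{-n/(8Z)}$.

**(T4)** [Minsker, 2017] Let $Y_1,\dots,Y_m$ be i.i.d. positive operators on a separable Hilbert space, with $\mathbb EY_1\preceq I$ and $\operatorname{tr}Y_1\le Z$, where $Z\ge1$. Their average is within $1/2$ of its mean in operator norm with probability at least $1-CZe^{-cm/Z}$. This is the intrinsic-dimension Bernstein inequality, applied with $\mathbb EY_1^2\preceq Z\,\mathbb EY_1$.

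**Lemma B.1.** *Fix $x,y\in\mathcal S^{d-1}$ and let $r=|x-y|$. Let $\partial$ be the derivative in $x$ along a fixed unit tangent vector. For $0<\delta\le c$, with probability at least $1-Ce^{-cm\delta^2}$, for all $\ell\le L$,*
$$\big||z_\ell(x)|-1\big|+\big|\partial|z_\ell(x)|\big|\le C\delta,\qquad|q_\ell-\bar q_\ell|\le C\delta r^2,\qquad|\partial q_\ell-\partial\bar q_\ell|\le C\delta r.$$

*Proof.* We use induction on $\ell$, adding the claim $|\partial(z_\ell/|z_\ell|)|\le C$. Condition on the earlier layers. Let $u,u'$ be the normalizations of $z_{\ell-1}(x),z_{\ell-1}(y)$. Write $q=q_{\ell-1}$ and $\vartheta=|u-u'|\le Cr$. Since $\partial u\perp u$, we have $|\partial q|\le C\vartheta$.

Set $U=\sigma(W_\ell u)$, $U'=\sigma(W_\ell u')$, $V=U'-U$ and $X=\partial U$, which exists almost surely. The coordinate triples of $(U,V,X)$ are i.i.d., with sub-Gaussian norms at most $C(1,\vartheta,1)/\sqrt m$. Bernstein's inequality gives $|X|\le C$ and
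$$|U|^2=1+O(\delta),\qquad\langle U,V\rangle=-\psi(q)+O(\delta\vartheta),\qquad|V|^2=2\psi(q)+O(\delta\vartheta^2),$$
$$\langle X,U\rangle=O(\delta),\qquad\langle X,V\rangle=-\psi'(q)\partial q+O(\delta\vartheta).$$
In particular $|U'|^2-|U|^2=O(\delta\vartheta)$. Hence
$$q_\ell=\frac{|V|^2-(|U'|-|U|)^2}{2|U||U'|}=\psi(q)+O(\delta\vartheta^2),$$
$$\partial q_\ell=-\frac{\langle X,V\rangle-\langle X,U\rangle\langle U,V\rangle/|U|^2}{|U||U'|}=\psi'(q)\partial q+O(\delta\vartheta).$$
The function $\psi$ is 1-Lipschitz, and $\psi'$ is Lipschitz in $\sqrt q$ on $[0,1]$. Moreover $|\sqrt q-\sqrt{\bar q_{\ell-1}}|\le C\delta r$ by (5), and this difference is zero when $\ell=1$. The bounds on $q_\ell$ and $\partial q_\ell$ follow. The remaining claims follow from $z_\ell(x)=|z_{\ell-1}(x)|U$. ∎

Let $\mathcal G_\ell$ be the event that $\|W_r\|\le C$ and $1/2\le|z_r(x)|\le2$ for all $r\le\ell$ and all $x$. Put $\mathcal G=\mathcal G_L\cap\{|a|\le2\sqrt m\}$. On $\mathcal G$, each $z_\ell$ is $C$-Lipschitz and $|b_\ell|,|\phi|\le C$.

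**Lemma B.2.** *We have $\mathbb P(\mathcal G^c)\le Ce^{-cm}$ and $\mathbb E[\mathbb 1_{\mathcal G}|b_\ell(x)-b_\ell(y)|^2]\le C|x-y|$. Moreover,*
$$\mathbb E\big[\mathbb 1_{\mathcal G}|A^{-1/2}J_n^*\varepsilon|^2\big]\le CK^{-2s},\tag{6}$$
*and w.o.p.*
$$\|J\theta\|_\rho^2\le2|\theta|_A^2\quad\text{for all }\theta.\tag{7}$$

*Proof.* The operator norms are bounded by (T1). The maps $z_\ell$ are then $C$-Lipschitz, so Lemma B.1 on a net of constant size gives the first claim.

Integrating over $a$ and telescoping the matrix product gives, on $\mathcal G_L$,
$$\mathbb E_a|b_\ell(x)-b_\ell(y)|^2\le\frac Cm\sum_r|D_r(x)-D_r(y)|^2.$$
Given the earlier layers, the $r$th summand has mean $m\angle(z_{r-1}(x),z_{r-1}(y))/\pi$. On $\mathcal G_{r-1}$ this is at most $Cm|x-y|$. This proves the second claim, and also the same bound for $\phi$.

Let $V$ be the span of $\phi$ over a $1/K$-net of size $CK^{d-1}$. Given the inputs and the weights, the mean of $|A^{-1/2}J_n^*\varepsilon|^2$ is at most
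$$\frac Cn\operatorname{tr}\big((A-\lambda I)A^{-1}\big)\le\frac Cn\Big(\dim V+\frac1{\lambda n}\sum_i\operatorname{dist}(\phi(x_i),V)^2\Big).$$
The expectation on $\mathcal G$ is at most $CK^{d-1}/n=CK^{-2s}$, which is (6).

For (7), apply (T3) to the matrices $\phi(x_i)\phi(x_i)^\top+\lambda I$, whitened by their mean. Here $Z=C/\lambda$, the dimension is polynomial in $n$, and $n\lambda=K^{2s-1}$ is a positive power of $n$. ∎

**Lemma B.3.** *Let $1\le\ell<L$, let $g\sim\mathcal N(0,I_m)$ be independent of $W_1,\dots,W_\ell$, and let $t\ge m^{-(d-1)}$. Then, w.o.p.,*
$$\nu\{x:|g\cdot z_\ell(x)|\le t\}\lessapprox t.$$

*Proof.* Let $p=\lceil\Lambda^2\rceil$ and $r_0=\Lambda^8/m$. Fix points $x,x_1,\dots,x_j$ with $j<p$. Put $r=\min_{i,\pm}|x\pm x_i|$, with $r=1$ if $j=0$. We claim that if $r\ge r_0$, then with probability at least $1-e^{-\Lambda^4}$,
$$\operatorname{dist}\big(z_\ell(x),\operatorname{span}_iz_\ell(x_i)\big)\ge c(r/p)^{3/2}.\tag{8}$$

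Let $u,u_i$ be the normalized outputs of layer $\ell-1$ at these points. Outside an event of probability $Cpe^{-cm}$, the event $\mathcal G_{\ell-1}$ holds and $\sin\angle(u,u_i)\ge cr$ for all $i$. This is immediate for $\ell=1$. Otherwise it follows from (5) and Lemma B.1 with a small constant $\delta$. Condition on these layers.

For $\gamma\in\mathbb R^j$ define $H_\gamma(w)=\sigma(w\cdot u)-\sum_i\gamma_i\sigma(w\cdot u_i)$. Write a standard Gaussian vector as $w=\alpha u+w'$ with $w'\perp u$. Let $\delta=c'r/p$ with $c'$ small. With probability at least $1/2$, all $|w'\cdot u_i|$ exceed $\delta$.

In that case, for $\alpha\in[-\delta,\delta]$, the function $H_\gamma$ equals $\sigma(\alpha)$ minus an affine function of $\alpha$. For $\alpha\in[0,\delta]$, its values at $\pm\alpha$ thus sum to $\alpha$ minus a constant. Hence $|H_\gamma|\ge\delta/8$ on a subset of $[-\delta,\delta]$ of length at least $\delta/2$. It follows that
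$$\mathbb P(|H_\gamma(w)|\ge\delta/8)\ge c\delta\qquad\text{for every }\gamma.$$

These events are unions of two half-spaces in the variables $(\sigma(w\cdot u),\sigma(w\cdot u_1),\dots,\sigma(w\cdot u_j))$. Their VC dimension is at most $Cp$, while $m\delta\ge c\Lambda^6$. By (T2), with the required probability, $\frac2m\sum_{i\le m}H_\gamma(g_{\ell i})^2\ge c\delta^3$ for all $\gamma$. This proves (8).

Let $V$ be the measure in the statement. Then
$$\mathbb EV^p=\int\mathbb P\big(|g\cdot z_\ell(x_i)|\le t\text{ for all }i\le p\big)\,d\nu^{\otimes p}.$$
Let $r_i$ be the distance from $x_i$ to $\pm x_1,\dots,\pm x_{i-1}$. Condition successively on the Gaussian variables $g\cdot z_\ell(x_i)$. By (8), the integrand is at most
$$pe^{-\Lambda^4}+\prod_{i\le p}\big[\mathbb 1(r_i<r_0)+Ct(p/r_i)^{3/2}\big].$$
The function $|x-y|^{-3/2}$ is $\nu$-integrable because $d\ge3$. Integrating in the order $x_p,\dots,x_1$, each factor contributes at most $Cp(r_0^{d-1}+tp^{3/2})\lessapprox t$. Since $t^p\ge e^{-C\Lambda^3}$, we obtain $\mathbb EV^p\le2(\Lambda^Ct)^p$. Markov's inequality gives $\mathbb P(V>e\Lambda^Ct)\le2e^{-p}$. ∎

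## C Proof of Theorem 3.1

In this section, kernels are identified with operators on $L_2(\nu)$, and $z=z_{L-1}$. Define
$$S=\sum_k\min(1+k,K)^{d/2}P_k,\qquad\|f\|_*=\|Sf\|_\nu.$$
Then
$$\|f\|_*^2\le K^{d-2t}\|f\|_{H^t}^2\qquad(0\le t\le d/2).\tag{9}$$
The minimum in the theorem equals $\lambda\langle f,(JJ^*+\lambda)^{-1}f\rangle$. By (9), it suffices to prove
$$JJ^*+\lambda\succeq cS^{-2}.\tag{10}$$
Keeping only the last block of $\phi$ gives $JJ^*\succeq\frac1m\sum_jT_j$, where
$$T_j(x,y)=a_j^2\langle\Psi_j(x),\Psi_j(y)\rangle,\qquad\Psi_j=\mathbb 1(g_{Lj}\cdot z\ge0)\,z.$$
Given $z$, the $T_j$ are i.i.d. Let $\bar T$ be their conditional mean. Steps 1–3 prove (10) for $\bar T$, and Step 4 passes to the average. We work on $\mathcal G_{L-1}$.

***Step 1. Decomposition into scales.*** With $t=1-q_{L-1}(x,y)$,
$$\bar T(x,y)=|z(x)||z(y)|\Big(\frac t4+\frac{t\arcsin t}{2\pi}\Big).$$
The bracket has nonnegative Taylor coefficients, and that of $t^{2i}$ is at least $ci^{-3/2}$ for $i\ge1$. Each power of $t$ is a positive semidefinite kernel.

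Fix a large integer $N_0$. For $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le K$, put $N=N_0\kappa^2$ and
$$\Gamma_\kappa(q)=\frac1N\sum_{N\le i<2N}(1-q)^{2i},\qquad G_\kappa=|z(x)||z(y)|\,\Gamma_\kappa(q_{L-1}),\qquad\bar G_\kappa=\Gamma_\kappa(\bar q_{L-1}).$$
The index ranges are disjoint, so
$$\bar T\succeq c\sum_\kappa\kappa^{-1}G_\kappa,\qquad G_\kappa\succeq0.\tag{11}$$

Write $r=|x-y|$. By (5), with constants independent of $N_0$,
$$\int\bar G_\kappa\,d\nu(y)\asymp N^{-(d-1)/2},\qquad\int r^2\bar G_\kappa\,d\nu(y)\le CN^{-(d+1)/2}.$$
By the Funk–Hecke formula, $\bar G_\kappa$ acts on degree $k$ by the scalar $\int\bar G_\kappa Q_k(x\cdot y)\,d\nu(y)$, where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. Bernstein's inequality for trigonometric polynomials gives $Q_k(x\cdot y)\ge1-Ck^2r^2$. Hence, for $N_0$ large, this scalar is at least $c\kappa^{1-d}$ whenever $k<2\kappa$. Also $\|\bar G_\kappa\|\le C\kappa^{1-d}$.

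***Step 2. Control on $E_\kappa=G_\kappa-\bar G_\kappa$.*** Let $\delta=\Lambda/\sqrt m$, so that $\delta^2K^{d-1}=o(1)$. On $[0,1]$ we have $|\Gamma_\kappa^{(i)}(q)|\le C\kappa^{2i}e^{-\kappa^2q}$ for $i=0,1,2$.

Apply Lemma B.1 to $(x,y)$ and $(y,x)$, along a basis of tangent directions. Where its bounds hold, (5) and the mean value theorem give
$$|E_\kappa|+\kappa^{-1}|\nabla_xE_\kappa|\le C\delta(1+\kappa r)^3e^{-c\kappa^2r^2}.$$
By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the remaining pairs have measure at most $e^{-c\Lambda^2}$. On them the left side is at most $C\kappa$ almost everywhere. Bounding operator norms by Hilbert–Schmidt norms, we get
$$\|E_\kappa\|\le C\delta\kappa^{(1-d)/2},\qquad\|E_\kappa\|_{L_2\to H^1}\le C\delta\kappa^{(3-d)/2}.\tag{12}$$
In particular $\|G_\kappa\|\le C\kappa^{1-d}$.

***Step 3. Lower bound on $\bar T$.*** Define the norm $[f]=\langle f,(\bar T+\lambda)^{-1}f\rangle^{1/2}$. Split $f=\sum_\kappa f_\kappa+f_\infty$, where $f_\kappa$ contains the degrees with $\kappa\le1+k<2\kappa$. Then
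$$\sum_\kappa\kappa^d\|f_\kappa\|_\nu^2+K^d\|f_\infty\|_\nu^2\le\|f\|_*^2.$$
Invert $\bar G_\kappa$ on its band and put $u_\kappa=\bar G_\kappa^{-1}f_\kappa$. Then $\|u_\kappa\|_\nu\le C\kappa^{d-1}\|f_\kappa\|_\nu$ and
$$f=\Big(\sum_\kappa G_\kappa u_\kappa+f_\infty\Big)-\sum_\kappa E_\kappa u_\kappa.$$
By (11) and the Cauchy–Schwarz inequality,
$$\Big[\sum_\kappa G_\kappa u_\kappa+f_\infty\Big]^2\le C\sum_\kappa\kappa\langle u_\kappa,G_\kappa u_\kappa\rangle+\lambda^{-1}\|f_\infty\|_\nu^2\le C\|f\|_*^2.$$
By (9) with $t=1$ and (12),
$$\Big\|\sum_\kappa E_\kappa u_\kappa\Big\|_*\le C\delta K^{d/2-1}\sum_\kappa\kappa^{(d+1)/2}\|f_\kappa\|_\nu\le C\delta K^{(d-1)/2}\|f\|_*\le\tfrac12\|f\|_*.$$
The finite number $\Theta=\sup_{f\neq0}[f]/\|f\|_*$ therefore satisfies $\Theta\le C+\Theta/2$. Hence $S(\bar T+\lambda)S\succeq c_1I$ for a constant $c_1>0$.

***Step 4. Sampling the last layer.*** Let $Z_j=\operatorname{tr}(ST_jS)=a_j^2\|\Psi_j\|_*^2$, where squared norms are summed over coordinates. We have $Z_j\le4K^da_j^2$. For a sharper bound, set
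$$\Psi_j'=\min\{1,\sigma(Kg_{Lj}\cdot z)\}\,z,\qquad V_j=\nu\{|g_{Lj}\cdot z|\le1/K\}.$$
By Lemma B.3, $V_j\lessapprox1/K$ w.o.p. The gradient of $g_{Lj}\cdot z$ in $\mathbb R^d$ takes polynomially many values, each conditionally Gaussian with bounded covariance. It is thus bounded by $\Lambda$ w.o.p. Consequently,
$$\|\Psi_j-\Psi_j'\|_\nu^2\le4V_j\lessapprox K^{-1},\qquad\|\Psi_j'\|_{H^1}^2\le C(1+K^2\Lambda^2V_j)\lessapprox K.$$
By (9) with $t=0$ and $t=1$, we get $Z_j\le Z:=\Lambda^CK^{d-1}$ w.o.p.

Let $T_j'=T_j\mathbb 1(Z_j\le Z)$ and $\bar T'=\mathbb E[T_j'\mid z]$. By the Cauchy–Schwarz and Markov inequalities, with probability $1-o(1)$,
$$\operatorname{tr}S(\bar T-\bar T')S=\mathbb E[Z_j\mathbb 1(Z_j>Z)\mid z]\le c_1/2.$$
Then $\bar T'+\lambda\succeq(c_1/2)S^{-2}$. The operators $(\bar T'+\lambda)^{-1/2}T_j'(\bar T'+\lambda)^{-1/2}$ have mean $\preceq I$ and trace at most $CZ$. For $C_0$ large, (T4) gives
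$$\frac1m\sum_jT_j'+\lambda\succeq\frac12(\bar T'+\lambda)$$
with probability $1-o(1)$. This proves (10). ∎

## D Proof of Theorem 3.2

We bound the first-order motion of each neuron uniformly over inputs, reduce all sign changes to these bounds, and then average over the input. Put $\iota=n^{-1}+m^{-(d-1)}$. For a direction $U=(U_1,\dots,U_L)$ define
$$\dot h_\ell[U]=U_\ell z_{\ell-1}+\sum_{r<\ell}M_{\ell r}D_rU_rz_{r-1},\qquad\alpha_{\ell j}(U)=\sup_x|\dot h_{\ell j}[U](x)|.$$

***Step 1. Events at initialization.*** With probability $1-o(1)$, the event $\mathcal G$ and the following four statements hold.

**(a)** For all $x$ and $\ell$, every entry of $\beta_\ell(x)$ is at most $\Lambda$ in absolute value.

Indeed, given $W$, these entries are polynomially many centered Gaussians of bounded variance.

**(b)** For all $x$ and $N\ge1$, every submatrix of $M_{\ell r}(x)$ with at most $N$ rows and $N$ columns has norm at most $\Lambda\sqrt{N/m}$.

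Condition on the layers before $\ell$. By (T1), one submatrix fails with probability at most $2\cdot81^Ne^{-cN\Lambda^2}$. There are at most $(m+1)^{2N+dL}$ submatrices and patterns.

**(c)** For all $U$ and $\ell$, $\sum_j\alpha_{\ell j}(U)^2\le C\Lambda^2|U|^2$.

The term $U_\ell z_{\ell-1}$ contributes at most $4|U_\ell|^2$. For $r<\ell$, write $M_{\ell r}D_r=W_\ell P(x)$. The matrix $P(x)$ has bounded norm and takes at most $(m+1)^{dL}$ values, all determined by the earlier layers. Choose one value $P^{(j)}$ for each row $j$, and let $Q$ have rows $\sqrt{2/m}\,g_{\ell j}^\top P^{(j)}$. By (T1), $\mathbb P(\|Q\|>\Lambda)\le2\cdot81^me^{-cm\Lambda^2}$. This survives a union bound over the $e^{Cm\Lambda}$ choices. Therefore
$$\sum_j\sup_x|(M_{\ell r}D_rU_rz_{r-1})_j|^2\le4\max_Q|QU_r|^2\le4\Lambda^2|U_r|^2.$$

**(d)** We have $\sum_j|g_{1j}|^{-2}\le\Lambda m$. For all $j$, $t>0$ and $\mu\in\{\rho,\rho_n\}$,
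$$\mu\{\sqrt m|h_{\ell j}|\le t\}\lessapprox\begin{cases}t+\iota,&\ell\ge2,\\ t/|g_{1j}|+\iota,&\ell=1.\end{cases}$$

The first bound is Markov's inequality, as $\mathbb E|g_{1j}|^{-2}=1/(d-2)$. For $\rho$, use Lemma B.3 when $\ell\ge2$, and the bounded density of a coordinate under $\nu$ when $\ell=1$. For $\rho_n$, use the binomial bound $\rho_n(E)\le2\rho(E)+\Lambda^2/n$, valid w.o.p. for any set $E$ independent of the data. By monotonicity, only $O(\Lambda)$ dyadic thresholds are needed for each neuron.

***Step 2. Expansion in the sign changes.*** Fix any $|\theta|\le R$ and $|U|\le1$. Let $\Delta=\theta/\sqrt{\omega m}$, so that $|\Delta|\le\tau$. Tildes denote quantities at the weights $W+\Delta$. On $\mathcal G$, both $|\tilde h_\ell-h_\ell|$ and $|\tilde z_\ell-z_\ell|$ are at most $C\tau$.

Let $I_\ell(x)$ be the support of $\tilde D_\ell-D_\ell$, and let $N(x)=\sum_\ell\#I_\ell(x)$. For $j\in I_\ell$, both $|h_{\ell j}|$ and $|\tilde h_{\ell j}|$ are at most $|\tilde h_{\ell j}-h_{\ell j}|$.

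The perturbed tangents are $p_1=U_1x$ and $p_\ell=U_\ell\tilde z_{\ell-1}+\tilde W_\ell\tilde D_{\ell-1}p_{\ell-1}$. They satisfy $|p_\ell|\le C$ and $\langle\nabla F_\theta,U\rangle=m^{-1/2}a^\top\tilde D_Lp_L$. Also $\tilde z_r-z_r=D_r(\tilde h_r-h_r)+(\tilde D_r-D_r)\tilde h_r$. Unrolling the recursions gives, with errors in Euclidean norm,
$$\tilde h_\ell-h_\ell=\dot h_\ell[\Delta]+\sum_{r<\ell}M_{\ell r}(\tilde D_r-D_r)\tilde h_r+O(\tau^2),$$
$$p_\ell=\dot h_\ell[U]+\sum_{r<\ell}M_{\ell r}(\tilde D_r-D_r)p_r+O(\tau),$$
$$\langle\nabla F_\theta-\phi,U\rangle=m^{-1/2}\sum_\ell\beta_\ell^\top(\tilde D_\ell-D_\ell)p_\ell+O(\tau).\tag{13}$$
Put $\xi_\ell=\tilde h_\ell-h_\ell-\dot h_\ell[\Delta]$ and $\chi=\Lambda\sqrt{N/m}+\tau$. Restricting the first two identities to $I_\ell$ and using (b),
$$|(\xi_\ell)_{I_\ell}|\le C\tau\chi,\qquad|(p_\ell-\dot h_\ell[U])_{I_\ell}|\le C\chi.\tag{14}$$

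***Step 3. Counting the sign changes.*** Define thresholds that do not depend on $x$:
$$t_{\ell j}=\Lambda^2\tau+2\sqrt m\,\alpha_{\ell j}(\Delta)+\tau\sqrt m\,\alpha_{\ell j}(U).$$
By (c), $\sum_{\ell,j}t_{\ell j}^2\lessapprox m\tau^2$. Call $(\ell,j)$ *near* at $x$ if $\sqrt m|h_{\ell j}(x)|\le t_{\ell j}$. Call it *exceptional* if $j\in I_\ell(x)$ and it is not near.

An exceptional neuron has $\sqrt m|\xi_{\ell j}|\ge t_{\ell j}/2$. By (14),
$$\sum_{\rm exceptional}t_{\ell j}^2\le C\tau^2(\Lambda^2N+m\tau^2).$$
Since $t_{\ell j}\ge\Lambda^2\tau$, there are at most $N/2+m\tau^2$ exceptional neurons. Hence
$$N\le2\,\#\{\text{near}\}+2m\tau^2,\qquad\sum_{\rm exceptional}t_{\ell j}\le C\tau(N+m\tau^2).\tag{15}$$
Now (d) and the Cauchy–Schwarz inequality give
$$\int\frac Nm\,d\mu\lessapprox\tau+\iota,\qquad\int\frac1{m\tau}\sum_{\text{near},\,\ell\ge2}t_{\ell j}\,d\mu\lessapprox\frac1{m\tau}\sum_{\ell,j}t_{\ell j}(t_{\ell j}+\iota)\lessapprox\tau+\iota.\tag{16}$$

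***Step 4. Concluding the proof.*** Write $\nabla F_\theta-\phi=E+E'$, where $E$ has only a first-layer block, equal to $m^{-1/2}(\tilde D_1-D_1)\beta_1x^\top$. Both $|E|$ and $|E'|$ are at most $C$. By (a), $|E|^2\le\Lambda^2N/m$.

Replacing $p_\ell$ by $\dot h_\ell[U]$ in (13) costs at most $C\Lambda\sqrt{N/m}\,\chi\lessapprox N/m+\tau$. The term $\ell=1$ is $\langle E,U\rangle$. In the other terms, use (a), the bound $\alpha_{\ell j}(U)\le t_{\ell j}/(\tau\sqrt m)$ and (15). This gives
$$|\langle E',U\rangle|\lessapprox\frac1{m\tau}\sum_{\text{near},\,\ell\ge2}t_{\ell j}+\frac Nm+\tau.$$
By (16),
$$\int|E|^2d\mu\lessapprox\tau+\iota,\qquad\int|\langle E',U\rangle|\,d\mu\lessapprox\tau+\iota.\tag{17}$$
Steps 2–4 have so far been deterministic on the event of Step 1, so (17) holds for all $\theta$ and $U$ simultaneously. It implies the first bound in (3). Since $\max_i|\varepsilon_i|\le\Lambda$ w.o.p., it also bounds the contribution of $E'$ to the second.

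It remains to treat $\frac1n\sum_i\varepsilon_iE(x_i)$. Condition on the inputs and the initialization. Row $j$ of this matrix depends on $\theta$ only through the signs of $\tilde h_{1j}(x_i)$, $i\le n$, which take at most $(n+1)^d$ values. Let $n_j$ be the number of inputs at which this sign has changed. By (A2), (a) and a union bound, w.o.p. row $j$ has norm $\lessapprox\sqrt{n_j}/(n\sqrt m)$ for all $j$ and $\theta$. By (16), $\sum_jn_j\lessapprox nm(\tau+\iota)$. The matrix therefore has norm $\lessapprox\sqrt{(\tau+\iota)/n}\le\tau+\iota$. This proves (3).

Finally, suppose $\tau\le(mn)^{-3/2}$. A sign change at $x$ requires $|h_{\ell j}(x)|\le C\tau$ for some $\ell,j$. For fixed $x$, this occurs together with $\mathcal G$ with probability at most $Cm^{3/2}\tau\le Cn^{-3/2}$. So, with probability $1-o(1)$, the set of such $x$ contains no training input and has $\rho$-measure at most $1/n$. Off this set, (13) gives $|\nabla F_\theta-\phi|\le C\tau$. On it, the difference is bounded. The last assertion of the theorem follows. ∎

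## E Proof of Theorem 3.3

We write GD as a perturbed linear recursion, show that it stays in a ball, and then bound its late iterates.

Apply Theorem 3.2 with radius $2R$. By (4), $\tau\le2R_0\lambda\Lambda^{-C_0/2}$. Also $1/n=\lambda K^{1-2s}$. If $m\ge K^{7/4}$, then $m^{-(d-1)}\le\lambda K^{-1/2}$. Otherwise $\omega\ge n^6$, $m\le n$ and $2R\le\sqrt n$, so $\tau\le(mn)^{-3/2}$. In both cases (3) holds with
$$\zeta\le\lambda\Lambda^{-6}.$$
We work on this event, on $\mathcal G$, and on (7). Choose $\eta_0$ so that $\eta\|A\|\le1$ on $\mathcal G$.

***Step 1. Dynamics of $e_k=\theta_k-\widehat\theta$.*** The map $t\mapsto F_{t\theta}(x)$ is continuous and piecewise polynomial. Its derivative is $\langle\nabla F_{t\theta}(x),\theta\rangle$ except at finitely many $t$. Minkowski's inequality and (3) thus give, for $|\theta|\le2R$,
$$\max\{\|F_\theta-J\theta\|_n,\ \|F_\theta-J\theta\|_\rho\}\le2R\sqrt\zeta.\tag{18}$$
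Update (1) reads $e_{k+1}=(I-\eta A)e_k-\eta w_k$, where
$$w_k=J_n^*(F_{\theta_k}-J\theta_k)+\frac1n\sum_i(F_{\theta_k}(x_i)-y_i)(\nabla F_{\theta_k}-\phi)(x_i).$$
Suppose $|\theta_k|\le2R$. Then $\|F_{\theta_k}-f^\star\|_n\le|e_k|_A+2\sqrt\lambda R$. Using $|A^{-1/2}J_n^*u|\le\|u\|_n$, (3) and $R\ge1$,
$$|A^{-1/2}w_k|\le2R\sqrt\zeta+\frac{\sqrt\zeta\,\|F_{\theta_k}-f^\star\|_n+\zeta}{\sqrt\lambda}\le\Lambda^{-2}\big(|e_k|_A+\sqrt\lambda R\big).\tag{19}$$

***Step 2. The iterates stay in the ball.*** For an eigenvalue $\alpha$ of $A$ and real numbers $e,w$, convexity gives
$$((1-\eta\alpha)e-\eta w)^2\le(1-\eta\alpha)e^2+\eta w^2/\alpha.$$
Summing over an eigenbasis and applying (19),
$$|e_{k+1}|^2\le|e_k|^2-\eta|e_k|_A^2+\eta|A^{-1/2}w_k|^2\le\Big(1-\frac{\eta\lambda}2\Big)|e_k|^2+\frac{\eta\lambda}2R^2.$$
Since $|e_0|\le R$, induction gives $|e_k|\le R$ and $|\theta_k|\le2R$ for all $k$. Thus (19) always holds.

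***Step 3. Control on the late iterates.*** We have $\|\eta A(I-\eta A)^j\|\le\frac2{j+1}e^{-\eta\lambda j/2}$. Unrolling the recursion,
$$|e_k|_A\le\eta^{-1/2}Re^{-\eta\lambda k}+\Lambda^{-2}\sum_{j<k}\frac{2e^{-\eta\lambda j/2}}{j+1}\big(|e_{k-1-j}|_A+\sqrt\lambda R\big).$$
Because $\sum_je^{-\eta\lambda j/4}/(j+1)\le C\Lambda$, induction on $k$ yields
$$|e_k|_A\le2\eta^{-1/2}Re^{-\eta\lambda k/4}+\Lambda^{-1/2}\sqrt\lambda R.$$
For $k\ge k_0$ the exponential is at most $1/n=o(\sqrt\lambda)$. By (7) and (18),
$$\|F_{\theta_k}-J\widehat\theta\|_\rho\le2R\sqrt\zeta+\sqrt2\,|e_k|_A=o(\sqrt\lambda R)=o(K^{-s}).\qquad∎$$

This proof uses no regularity of $f^\star$, and it remains valid if $f^\star$ depends on the initialization.

## F Proof of Theorem 3.4

The assumptions imply (4), since $d-1>7/4$. For any $\theta^\star$,
$$A(\widehat\theta-\theta^\star)=J_n^*(f^\star-J\theta^\star)+J_n^*\varepsilon-\lambda\theta^\star.$$
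Consequently,
$$|\widehat\theta-\theta^\star|_A\le\|f^\star-J\theta^\star\|_n+|A^{-1/2}J_n^*\varepsilon|+\sqrt\lambda|\theta^\star|.\tag{20}$$

Let $\theta^\star$ be the minimizer in Theorem 3.1 for $f^\star$. By (A1), with probability $1-o(1)$,
$$\|f^\star-J\theta^\star\|_\rho+\sqrt\lambda|\theta^\star|\le CK^{-s}.$$
The vector $\theta^\star$ is independent of the data. Markov's inequality and (6) therefore show that the right side of (20) is $\mathcal O_{\mathbb P}(K^{-s})$. Together with (7), this gives
$$\sqrt\lambda|\widehat\theta|+\|J\widehat\theta-f^\star\|_n+\|J\widehat\theta-f^\star\|_\rho=\mathcal O_{\mathbb P}(K^{-s}).$$
Choose $R_0$ so that the left side is at most $R_0K^{-s}$ with probability at least $1-\delta/2$. Theorem 3.3 completes the proof for the centered network.

The uncentered iteration is the centered one with target $f^\star-f_{W^{(0)}}$, and it has the same prediction error. Moreover $\mathbb E[\mathbb 1_{\mathcal G}f_{W^{(0)}}(x)^2]\le4\omega\le4K^{-2s}$. Thus $f_{W^{(0)}}$ is $\mathcal O_{\mathbb P}(K^{-s})$ in both $\|\cdot\|_\rho$ and $\|\cdot\|_n$, and the argument applies with the same $\theta^\star$. ∎

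## G Proof of Theorem 3.5

We show that the features of a narrow network lie close to a low-dimensional space of functions, and then choose a target that this space misses.

Fix a small $\delta>0$ and put $\kappa_0=\lfloor\delta K\rfloor$. Let $Y_1,\dots,Y_M$ be an orthonormal basis of the harmonics with degrees in $[\kappa_0,2\kappa_0)$. Then $M\ge c(\delta K)^{d-1}$. With $\alpha=(2\kappa_0)^{-s}$, each $\alpha Y_i$ lies in the unit ball of $H^s$.

***Step 1. Low-rank approximation of the features.*** For $1\le\kappa_1\le\kappa_2$, take nested partitions of the sphere, the $i$th having at most $C\kappa_i^{d-1}$ cells of diameter at most $1/\kappa_i$. Fix a representative of each cell. Let $x'$ and $x''$ be the representatives of the coarse and fine cells containing $x$. Writing $b=b_\ell$ and $z=z_{\ell-1}$, define
$$\phi_\ell'(x)=b(x)z(x')^\top+b(x'')\big(z(x'')-z(x')\big)^\top.$$
Then
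$$\phi_\ell(x)-\phi_\ell'(x)=\big(b(x)-b(x'')\big)\big(z(x)-z(x')\big)^\top+b(x'')\big(z(x)-z(x'')\big)^\top.$$

Let $V\subset L_2(\nu)$ be spanned by the indicators of the fine cells and by the coordinates of the $b_\ell$ restricted to the coarse cells. Let $\Pi$ be the projection onto $V$. All coordinates of $\phi'$ lie in $V$. By Lemma B.2,
$$\dim V\le C(m\kappa_1^{d-1}+\kappa_2^{d-1}),\qquad\mathbb E\big[\mathbb 1_{\mathcal G}\|(I-\Pi)J\|_{\rm HS}^2\big]\le C\big(\kappa_1^{-2}\kappa_2^{-1}+\kappa_2^{-2}\big).$$
Note that $\lambda M\ge c\delta^{d-1}/K$. First choose $\kappa_2=c'\delta K$ with $c'$ small. Next choose a large constant $\kappa_1$, and finally a small $c_0$. For $m\le c_0K^{d-1}$ we obtain
$$\dim V\le M/100,\qquad\mathbb E\big[\mathbb 1_{\mathcal G}\|(I-\Pi)J\|_{\rm HS}^2\big]\le10^{-5}\lambda M.\tag{21}$$

***Step 2. The ridge estimator misses a random harmonic.*** Draw $Y$ uniformly from the basis, independently of the weights, inputs and noise. Set $f^\star=\alpha Y$. By (21) and Markov's inequality, outside an event of probability $0.05+o(1)$,
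$$\|\Pi Y\|_\nu^2\le1/4,\qquad|J^*(I-\Pi)Y|\le\sqrt\lambda/24.$$
By (20) with $\theta^\star=0$ and by (6), for $\delta$ small,
$$\mathbb E[\mathbb 1_{\mathcal G}|\widehat\theta|_A^2]\le2\alpha^2+CK^{-2s}\le3\alpha^2.$$
So, outside a further event of probability $1/12+1/36+o(1)$, both $|\widehat\theta|_A$ and $\|f^\star\|_n$ are at most $6\alpha$. Then
$$\|f^\star-J\widehat\theta\|_\nu\ge\big\langle(I-\Pi)Y,\ \alpha Y-J\widehat\theta\big\rangle\ge\frac{3\alpha}4-\frac{\sqrt\lambda}{24}\cdot\frac{6\alpha}{\sqrt\lambda}=\frac\alpha2.$$

***Step 3. Concluding the proof.*** On the same event, the hypotheses of Theorem 3.3 hold with $R_0=12\delta^{-s}$. Hence, for large $n$, with probability at least $3/4$,
$$\inf_{k\ge k_0}\|F_{\theta_k}-f^\star\|_\nu^2\ge\frac{\alpha^2}{16}\ge\frac{(2\delta)^{-2s}}{16}K^{-2s}.$$
This probability is an average over the basis, so some fixed $Y_i$ achieves it. Choosing $\delta$ with $(2\delta)^{-2s}\ge16M_0$ proves the theorem. ∎
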